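# Stabilizing a linear system across many queues when cross traffic keeps the time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor helps to stabilize an undisturbed linear plant by sending payload-free symbols through $n$ first-in first-out exponential servers in series, whose rates lie in a fixed interval. A Poisson flow of rate $\gamma$, which neither end can observe, shares the whole path. We determine the limit, as $n\to\infty$, of the largest entropy rate that can be stabilized. If the sensor may send $\lambda$ symbols per second and this does not overload the path, the limit is $\lambda C_{\rm nc}(\gamma/\lambda)$, where $C_{\rm nc}$ is the capacity of the noncoherent Gaussian channel. We also find the limit when the sending rate is unrestricted. Both limits are unaffected by end-to-end acknowledgments, vanish without cross traffic, and are positive with it. The proof rests on a Poisson approximation for long tandems that holds for all inputs simultaneously. We further obtain a positive lower bound, independent of path length, for any stable, lossless, order-preserving network that carries such a flow and ends in a server with i.i.d. service times.

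**Index terms:** Timing channel, data-rate theorem, queues in tandem, cross traffic, noncoherent channel.

## I. Introduction

An unstable plant can be stabilized only if the feedback loop supplies information as fast as the plant generates it. Khojasteh, Franceschetti and Ranade [1] asked how much of this information can come from timing alone. Their sensor sends a symbol with no payload, waits for its delivery, and then chooses when to send the next. For an exponential delay of rate $\mu$, the critical entropy rate is the timing capacity $\mu/e$ of Anantharam and Verdú [2].

In a network, a symbol crosses many routers and shares them with other traffic. What is a timestamp worth at the end of such a path? One might expect it to be worth nothing. A long series of exponential servers turns any stationary ergodic input of rate below the service rate into a Poisson process [4].

We show that cross traffic changes the answer. During a pause of length $W$ between two symbols, a Poisson number $K$ of foreign packets, with mean $\gamma W$, enters the path. The queues erase the length of the pause. They cannot alter $K$, because they preserve order. At the exit, the two symbols are separated by $K+1$ exponential spacings. After normalization, this gap has the law of
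$$|\sqrt{\gamma W}+Z|^2,\qquad Z\sim\mathcal{CN}(0,1).$$
A long path thus acts as a noncoherent Gaussian channel, with the sensor's symbol rate as bandwidth and the cross-traffic rate as power. We prove that its capacity is the exact limiting threshold for stabilization.

The difficulty is that the sensor may choose bursty, nonstationary inputs and adapt them to acknowledgments. Moreover, weak convergence to a Poisson process does not control information rates. We prove instead that, on a long enough path, one mixed Poisson process coincides with any possible output over time $T$ with conditional probability at least $e^{-\epsilon T}$.

Sundaresan and Verdú [3] gave bounds for timing channels through queues in tandem and left their capacity open. Prabhakar and Gallager [15] studied the growth of entropy in queues, and Liu and Srikant [6] treated one server with several flows. The closest precedent for our mechanism is the covert channel of Ghassami and Kiyavash [7], in which the spacing of one user's packets at a single server reveals how many foreign packets lie between them. Timing channels with adversarial delays are studied in [8], [9]. To our knowledge, neither the limit found here nor its positivity has appeared before.

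Section II describes the model and Section III states the main result. Sections IV and V treat estimation and stabilization. Sections VI–VIII contain comparisons, an example and open questions. The longer proofs are in the appendix.

### A. Notation

Logarithms are natural. Mutual information, differential entropy and relative entropy are written $I$, $h$ and $D(\cdot\|\cdot)$. We identify a simple point process with its set of points and with its counting function. The number of points of $A$ in $(s,t]$ is $A(s,t]$, and $\triangle$ denotes symmetric difference.

## II. System and channel model

The plant is
$$\dot X(t)=\mathsf AX(t)+\mathsf BU(t),\qquad X(t)\in\mathbb R^d,\tag{1}$$
with $(\mathsf A,\mathsf B)$ stabilizable. Its entropy rate $a$ is the sum of the positive real parts of the eigenvalues of $\mathsf A$. The initial state has a bounded density with known bounded support and is independent of the network.

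### A. The channel

The path consists of $n$ first-in first-out (FIFO) servers with unlimited buffers, empty at time $0$. Server $i$ has exponential service times of rate $\mu_i$. We fix $0<\mu\le\bar\mu$ and assume
$$\min_i\mu_i=\mu,\qquad \max_i\mu_i\le\bar\mu .$$
We realize the servers by independent Poisson processes $\mathcal S_i$ of rates $\mu_i$, whose points we call *ticks*. At a tick of $\mathcal S_i$, the first packet in queue $i$, if there is one, moves on.

An independent Poisson stream of rate $\gamma\in[0,\mu)$ enters server 1 and traverses all $n$ servers. Its packets are served in the same way as the sensor's symbols. Neither the sensor nor the controller observes this stream or the queues.

Symbol $i$ is sent at time $W_1+\dots+W_i$ and received at time $\mathcal T_i$. We set $\mathcal T_0=0$. Several symbols may be in transit at once.

### B. Capacity of the limiting channel

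For $x\ge0$, the variable $V=|\sqrt x+Z|^2$ has the noncentral chi-square density
$$p(v|x)=\sum_{k\ge0}\frac{e^{-x}x^k}{k!}\cdot\frac{v^ke^{-v}}{k!},\qquad v\ge0.\tag{2}$$
Let $C_{\rm nc}(P)$ be the supremum of $I(x;V)$ over input laws with $\mathbb Ex\le P$. This function is concave, unbounded, positive for $P>0$, and at most $\ln(1+P)$.

We use the existence of an optimal input and its Kuhn–Tucker condition [5]. For each $P>0$, the supremum is attained by an input of mean $P$, whose output density $q$ satisfies
$$D(p(\cdot|x)\,\|\,q)\le\alpha+\beta x\quad\text{for all }x\ge0,\tag{3}$$
with $\alpha,\beta\ge0$ and $\alpha+\beta P=C_{\rm nc}(P)$.

Put $\Psi(l,g)=l\,C_{\rm nc}(g/l)$ and $\Psi(0,g)=0$. This function is continuous on the closed quadrant and nondecreasing in each variable.

### C. The sensor

A sensor *with acknowledgments* chooses $W_i\ge0$ as a measurable function of $X(0)$, of $\mathcal T_1,\dots,\mathcal T_{i-1}$, and of independent randomness shared with the controller. This is well defined because later packets do not affect earlier ones. It includes every causal sensor that watches the plant and learns of each delivery instantly. A sensor *without acknowledgments* does not use the reception times. Only finitely many symbols are sent in finite time.

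We consider two regimes.

- **Budget** $\lambda\in(0,\mu-\gamma]$: the number of symbols sent by time $t$ is almost surely at most $\lambda t+o(t)$.
- **No budget**, written $\lambda=\infty$: the sensor may even overload the path.

### D. The controller

The input $U(t)$ is a measurable function of the reception times in $[0,t]$ and of the shared randomness. The controller knows the parameters of the plant and of the path.

## III. Main results

Define
$$C_\infty=\begin{cases}\lambda\,C_{\rm nc}(\gamma/\lambda)&\text{with budget }\lambda,\\[1mm] \displaystyle\max_{0\le g\le\gamma}\ (\mu-g)\,C_{\rm nc}\!\Big(\frac g{\mu-g}\Big)&\text{with no budget.}\end{cases}\tag{4}$$
In both regimes $C_\infty$ is the maximum of $\Psi$ over
$$\mathcal K=\{(l,g):\ 0\le l\le\lambda,\ 0\le g\le\gamma,\ l+g\le\mu\}.$$

**Theorem 1.** For every $\nu>0$ there is $n_0=n_0(\nu,\gamma,\lambda,\mu,\bar\mu)$ such that the following holds for every path with $n\ge n_0$.

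(a) If $a\ge C_\infty+\nu$, then $|X(t)|\to\infty$ in probability under every strategy, even with acknowledgments.

(b) If $a\le C_\infty-\nu$, then a strategy without acknowledgments achieves $X(t)\to0$ almost surely.

### A. Necessary condition

We compare the real path with an ideal one, whose departure times are independent of its input. After a change of time scale, the ideal path is exactly the memoryless channel (2). Above capacity, accurate estimation over that channel is exponentially unlikely, even with feedback. The comparison costs a factor $e^{\epsilon T}$, which is too small to undo this.

### B. Sufficient condition

The sensor encodes the digits of $X(0)$ in its pauses with a random tree code. The decoder does not know the local departure rate, so it tries each of a small family of rate profiles. The same comparison transfers the code's reliability to the real path. With a simpler decoder, a tree code also achieves a positive rate over much more general networks (Theorem 5).

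## IV. The estimation problem

Here the controller forms an estimate $\hat X_e(t)$ of the open-loop state $X_e(t)=e^{\mathsf At}X(0)$. Let $Y$ be the set of departure times of all packets, of both kinds, from server $n$. Our main tool concerns the servers alone.

**Theorem 2.** Let $\epsilon>0$ and let $n$ be large enough, depending only on $\epsilon,\mu,\bar\mu$. There are $L>0$ and a finite set $\mathcal R\subset(0,\infty)$ with $\ln|\mathcal R|\le\epsilon L$ for which the following holds. An extension of the probability space of the ticks carries a $\sigma$-field $\mathcal G$ containing the ticks, a random function $r$, and a point process $\Xi$, such that:

(i) The function $r$ takes values in $\mathcal R$ and is constant on each window $((b-1)L,bL]$. Given $r$, the process $\Xi$ is Poisson with intensity $r$.

(ii) There are events $G_T\in\mathcal G$, which almost surely hold for all large $T$, on which
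$$\mathbb P\big(\Xi=y\text{ on }(0,T]\ \big|\ \mathcal G\big)\ge e^{-\epsilon T}$$
for **every** departure set $y$ that the initially empty path can produce with these ticks, under any input.

The proof is in Appendix B.

Let $\omega$ consist of $X(0)$, the shared randomness and the cross traffic, and take the extension independent of $\omega$. Since $Y$ is determined by $\omega$ and the ticks, every event $E$ determined by them satisfies
$$\mathbb P(E\cap G_T)\le e^{\epsilon T}\,\mathbb P\big(E\cap\{\Xi=Y\text{ on }(0,T]\}\big).\tag{5}$$

The *ideal path* uses the same $\omega$ and the same strategy. It declares that the $j$th packet to enter leaves at the $j$th point of $\Xi$, even if that point precedes its entry. For the ideal path put
$$V_i=\int_{\mathcal T_{i-1}}^{\mathcal T_i}r(t)\,dt.\tag{6}$$

**Lemma 1.** In the ideal path, given $r$, $X(0)$, the shared randomness and $V_1,\dots,V_{i-1}$, the variable $V_i$ has density $p(\cdot|\gamma W_i)$. If $\Xi=Y$ on $(0,T]$, then the real and ideal paths deliver the same symbols by time $T$, with the same sending and reception times.

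*Proof.* The map $t\mapsto\int_0^tr$ turns $\Xi$ into a unit-rate Poisson process independent of $r$ and $\omega$. Condition also on the cross arrivals before symbol $i-1$ is sent, and on the exponential spacings used up to its reception. Then $W_i$ is determined, and the number $K_i$ of cross arrivals during this pause is Poisson with mean $\gamma W_i$. The variable $V_i$ is the sum of the next $K_i+1$ unit exponentials, which gives (2).

For the second claim, suppose that the first $i-1$ symbols agree and are received by time $T$. Then $W_i$ and $K_i$ agree, so symbol $i$ has the same position in the packet order. It is therefore received by time $T$ in both paths or in neither, and in the first case at the same time. ∎

### A. Necessary condition

**Theorem 3.** For every $\nu>0$ and all $n\ge n_0(\nu,\gamma,\lambda,\mu,\bar\mu)$, if $a\ge C_\infty+\nu$, then $|X_e(t)-\hat X_e(t)|\to\infty$ in probability for every sensor with acknowledgments and every estimator.

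The proof is in Appendix C.

### B. Sufficient condition

**Theorem 4.** For every $\nu>0$ and all $n\ge n_0(\nu,\gamma,\lambda,\mu,\bar\mu)$, if $a\le C_\infty-\nu$, then some sensor without acknowledgments and some estimator achieve $X_e(t)-\hat X_e(t)\to0$ almost surely.

Exponential service gives the exact constant, but positivity needs much less.

**Theorem 5.** Let $0<\gamma,\lambda<\infty$. Replace the path by any random system that acts on the merged stream of symbols and cross packets, has no other access to the sensor's code, and satisfies these conditions:

1. It delivers all packets of the stream in order.
2. Deliveries $j-1$ and $j$ are at least $S_j$ apart, where the $S_j$ are positive, i.i.d. and independent of the input.
3. When the sensor sends at long-run rate $\lambda$, a packet entering at time $t$ is delayed by $o(t)$ almost surely.

Let $\varphi(w,\theta)=\mathbb P(S_1+\dots+S_{K+1}\ge\theta)$, where $K$ is an independent Poisson variable of mean $\gamma w$. If
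$$a<\sup_{w,\theta\ge1/\lambda}\frac{\varphi(w,\theta)\ln(\lambda\theta)-1}{w},\tag{7}$$
then a sensor of rate $\lambda$ without acknowledgments achieves $X_e(t)-\hat X_e(t)\to0$ almost surely.

The supremum is positive: take $\theta=e^2/\lambda$ and $w$ large. It depends on the network only through $\gamma$ and the law of $S_1$. Condition 2 holds when the last hop is a single server with i.i.d. service times. The earlier hops may have arbitrary service laws, and any hop may carry additional traffic.

Theorems 4 and 5 are proved in Appendix D.

## V. The stabilization problem

We now deduce Theorem 1 by vector versions of the reductions in [1].

### A. Necessary condition

Given a closed-loop strategy, set
$$\hat X_e(t)=-\int_0^te^{\mathsf A(t-s)}\mathsf BU(s)\,ds.$$
This is a function of the controller's observations, and $X=X_e-\hat X_e$. Theorem 3 gives Theorem 1(a).

### B. Sufficient condition

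Take the sensor and estimator of Theorem 4. Choose $\mathsf K$ so that $\mathsf A+\mathsf{BK}$ is Hurwitz, and set
$$U=\mathsf K\hat X,\qquad \hat X(t)=\hat X_e(t)+\int_0^te^{\mathsf A(t-s)}\mathsf BU(s)\,ds.$$
Then $X-\hat X=X_e-\hat X_e\to0$ and
$$\dot X=(\mathsf A+\mathsf{BK})X-\mathsf{BK}(X-\hat X).$$
Hence $X(t)\to0$ almost surely, which proves Theorem 1(b). The same controller stabilizes the plant under the hypotheses of Theorem 5. ∎

## VI. Comparison with previous work

### A. Comparison with telephone signaling

The sensor of [1] keeps at most one symbol in transit. Over $n$ hops its long-run rate is at most $\bar\mu/n$, so it meets any fixed budget once $n$ is large. Since
$$\Psi(\lambda,\gamma)\le\lambda\ln(1+\gamma/\lambda)\to0\quad\text{as }\lambda\to0,$$
Theorem 1(a) shows that this protocol fails for every fixed $a>0$ on a long enough path. When $\gamma>0$, a sensor that keeps many symbols in transit retains the positive rate $C_\infty$, and acknowledgments add nothing in the limit.

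### B. Comparison with a dedicated path

For $\gamma=0$ we have $C_\infty=0$, so all the information that survives a long path is due to cross traffic.

Its marginal value is explicit. We have
$$D(p(\cdot|x)\|p(\cdot|0))=1+x-h(V|x)\ge x-\ln(1+x).$$
Verdú's formula [14] states that $\lim_{P\to0}C_{\rm nc}(P)/P=\sup_xD(p(\cdot|x)\|p(\cdot|0))/x$. Together with $C_{\rm nc}(P)\le P$, it gives $C_\infty\sim\gamma$ as $\gamma\to0$. In light cross traffic, each foreign packet is worth one nat.

## VII. Numerical example

Take $x$ exponential with mean $P$. Then $\sqrt V$ is Rayleigh with second moment $1+P$. Given $x$, its variance is at most $1/2$ by the Gaussian Poincaré inequality. Comparing differential entropies gives
$$C_{\rm nc}(P)\ge\tfrac12\ln(1+P)-0.48.$$

Suppose every router serves $1000$ packets per second, with $\gamma=900$ and $\lambda=100$. Then $C_\infty>67$ nats per second. A plant with $a=60$ can therefore be stabilized over every sufficiently long path. If the cross traffic is removed, the same plant cannot be stabilized over any sufficiently long path, whatever the sensor's rate.

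## VIII. Conclusion and outlook

On a long shared path of exponential servers, the limiting value of timing information for control is the capacity of a noncoherent Gaussian channel. Three questions remain open here.

**Finite paths.** Theorem 1 is a limit theorem and gives no speed of convergence.

**Partial overlap.** We assumed that the cross traffic shares the entire path. Flows that join and leave would gradually corrupt the counts that carry the information.

**Disturbances.** Moment stability under disturbances would require large-deviation bounds for the events $G_T$.

## Appendix

### A. Roadmap of the proofs

Appendix B traps every output between two nearby stationary outputs, and then makes these independent from window to window. Appendices C and D prove exponential bounds for the channel (2) and transfer them by (5).

Lemmas 2 and 3 adapt standard arguments from last-passage percolation: local comparison [10] and perturbation of the boundary rate [11]. Lemma 4 uses the classical information-density method for strong converses. Random tree codes are standard in control over noisy channels [12].

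### B. Proof of Theorem 2

Choose the time unit so that $\bar\mu=1$, and extend the ticks to the real line. For $s\le t$ let
$$F(s,t)=\min_{s=t_0\le t_1\le\dots\le t_n=t}\ \sum_{i=1}^n\mathcal S_i(t_{i-1},t_i].$$
Iterating the single-server formula shows that an input with counting function $A$ has output
$$Y(t)=\min_{s\le t}\,\{A(s)+F(s,t)\}.\tag{8}$$
For an initially empty path, $A$ vanishes at negative times. For a two-sided Poisson input of rate $z<\mu$, formula (8) gives the stationary system [16]. In that system the queue lengths at a fixed time are independent geometric variables with means $z/(\mu_i-z)$, and the output is Poisson of rate $z$. These are the theorems of Jackson and Burke [13].

Call a minimizer in (8) an *origin* at time $t$. Origins exist because the minimized quantity is integer-valued and bounded below.

**Lemma 2.** Let $u<u'$.

(a) If $\sigma$ is an origin of $A$ at time $u$, then $A$ has an origin $\ge\sigma$ at every later time.

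(b) If an origin of $A$ at time $u$ is at least some origin of $A'$ at time $u'$, then $Y\subset Y'$ on $(u,u']$.

*Proof.* For $s\le s'\le t\le t'$ we have
$$F(s',t')-F(s',t)\le F(s,t')-F(s,t).\tag{9}$$
To see this, take optimal sequences for $F(s,t')$ and $F(s',t)$. Their coordinatewise minimum and maximum are admissible for $F(s,t)$ and $F(s',t')$. The total cost is unchanged, because the cost is a sum of functions of the individual $t_i$.

By (9), no $s<\sigma$ becomes better than $\sigma$ after time $u$, which proves (a).

For (b), let $\sigma\ge\sigma'$ be the two origins, and let $u\le t\le t'\le u'$. An origin of $A$ at time $t$ that is $\ge\sigma$ gives
$$Y(t,t']\le F(\sigma,t')-F(\sigma,t).$$
By (9) again, $A'$ has an origin $\le\sigma'$ at time $t'$. It gives
$$Y'(t,t']\ge F(\sigma,t')-F(\sigma,t).\qquad∎$$

**Lemma 3.** Consider $k$ servers with rates in $[\mu,1]$, and put $\Phi(z)=\sum_iz/(\mu_i-z)$. Feed them a stationary Poisson input of fixed rate $z\in(0,\mu)$, independent of their ticks. For each $\varepsilon>0$, with probability tending to one as $k\to\infty$, every origin $s$ at a given time $t$ satisfies
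$$|t-s-\Phi'(z)|\le\varepsilon k.$$
The convergence is uniform in the rates.

*Proof.* The number of packets in the system is
$$Q_z=\max_s\{A(s,t]-F(s,t)\}.$$
By Jackson's theorem, $Q_z=\Phi(z)+O_P(\sqrt k)$.

Add an independent Poisson stream $\Delta$ of small rate $\eta$. Every origin $s$ satisfies
$$\Delta(s,t]\le Q_{z+\eta}-Q_z\le\eta\Phi'(z)+C\eta^2k+O_P(\sqrt k),$$
where $C$ depends only on $z$ and $\mu$. If $t-s>\Phi'(z)+\varepsilon k$, the left side is at least $\eta\Phi'(z)+\eta\varepsilon k-O_P(\sqrt k)$. For $\eta<\varepsilon/C$, the probability that both hold tends to zero.

For the other direction, remove a stream $\Delta$ of rate $\eta$ by independent thinning, and use $\Delta(s,t]\ge Q_z-Q_{z-\eta}$. ∎

Fix $\delta\in(0,1/2)$ with $7\delta+\delta\ln(1/\delta)<\epsilon$. We shall choose integers $J,k,L,n$, in that order. Write $|\cdot|_b$ for the number of points in window $b$, and put $M_b=|\mathcal S_n|_b$. Until the last step, $T$ is a multiple of $L$.

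**Step 1: every output is close to a stationary one.** Put $\kappa=\mu/J$ and $z_j=j\kappa$. For $1\le j<J$, let $\Pi_j$ be the output of the path for an auxiliary stationary Poisson input of rate $z_j$, using the same ticks. Let $\Pi_0=\emptyset$.

Let $\Pi_J$ be the limit, as $s\to-\infty$, of the jump sets of $F(s,\cdot)$. These sets increase by (9), and $\Pi_J$ contains every output by (8). Its mean rate is $\lim_w\mathbb EF(0,w)/w$. This is at most $\mu$, because $F$ is bounded by the tick count of the slowest server.

Define
$$\xi_b=\max_{1\le j<J}\big(|\Pi_{j+1}|_b-|\Pi_{j-1}|_b\big)^+.$$
For $j<J$, the count $|\Pi_j|_b$ is Poisson with mean $z_jL$. The difference $|\Pi_J|_b-|\Pi_{J-1}|_b$ is nonnegative and has mean at most $\kappa L$. Hence
$$\mathbb E\xi_b\le3L/J+2J\sqrt L .$$

Let $O_j$ be the interval of length $\kappa n$ centered at $bL-\Phi'(z_j)$, where $\Phi$ refers to the whole path. Since $\Phi''\ge2n$, these intervals move left as $j$ increases and are at least $\kappa n$ apart. Call window $b$ *regular* if, for every $1\le j<J$, all origins of stream $j$ at both ends of the window lie in $O_j$. For fixed $J$ and $L$, Lemma 3 shows that this has probability tending to one as $n\to\infty$.

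Now take an arbitrary input to the initially empty path. By Lemma 2(a), we can choose nondecreasing origins in $[-1,T]$ at the times $0,L,\dots,T$. They advance by $\kappa n$ or more in at most $(T+1)/(\kappa n)$ windows.

In any other window that is regular, the interval between the two chosen origins meets at most one $O_j$. Lemma 2(b) then gives an index $1\le j_b<J$ such that both $Y$ and $\Pi_{j_b}$ contain $\Pi_{j_b-1}$ and are contained in $\Pi_{j_b+1}$ on that window. Thus $|Y\triangle\Pi_{j_b}|_b\le\xi_b$.

In the remaining windows choose $j_b$ arbitrarily. The distance there is at most $M_b$, since every departure is a tick of the last server. Therefore
$$\sum_{b\le T/L}|Y\triangle\Pi_{j_b}|_b\le\sum_{b\le T/L}\Big(\xi_b+M_b\mathbf 1\{b\text{ irregular}\}+(M_b-2L)^+\Big)+\frac{2L(T+1)}{\kappa n}.\tag{10}$$
The right side does not depend on the input.

**Step 2: making the windows independent.** For $1\le j<J$, let $\Pi'_j$ be the output of the last $k$ servers for a new stationary Poisson input of rate $z_j$. By Burke's theorem, $\Pi_j$ is also an output of these servers for a Poisson input of rate $z_j$ that is independent of their ticks.

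Feed these $k$ servers a third input, of rate $z_j+\eta<\mu$. By Lemmas 2 and 3, its output contains both $\Pi_j$ and $\Pi'_j$ on $(0,1]$ with probability tending to one as $k\to\infty$. All three counts are bounded by $\mathcal S_n(0,1]$, so
$$\mathbb E\,(\Pi_j\triangle\Pi'_j)(0,1]\le2\eta+o(1).$$
Since $\eta$ is arbitrary, $\mathbb E|\Pi_j\triangle\Pi'_j|_b\le e_kL$. Here $e_k\to0$ for fixed $J$, uniformly in $n\ge k$ and in the rates.

Define $\Pi''_j$ with the same input and ticks as $\Pi_j'$, but replace the $k$ queue lengths at the start of each window by a fresh sample from their stationary law. The families $(\Pi''_j)_j$ in different windows are then independent, and each $\Pi''_j$ is Poisson of rate $z_j$.

One extra initial packet changes the departure set by at most one point. Indeed, the two queue vectors differ by a unit vector until the extra departure occurs, and agree afterward. The mean total queue length is at most $kJ$, so
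$$\mathbb E|\Pi'_j\triangle\Pi''_j|_b\le2kJ.$$

Add $\sum_j|\Pi_j\triangle\Pi''_j|_b$ to each summand on the right of (10). The summands form a stationary ergodic sequence. The resulting bound, divided by $T$, converges almost surely to at most
$$\frac3J+Je_k+\frac{2J+1}{\sqrt L}+\frac{2kJ^2}L+\frac{\mathbb E[M_1;\,1\text{ irregular}]}L+\frac{2L}{\kappa n}.$$
Choose $J$, then $k$, then $L$, then $n$, so that this is below $\delta$ and $\ln J\le\delta L$. Almost surely, for all large $T$, every input then admits indices $j_b$ with
$$\sum_{b\le T/L}|Y\triangle\Pi''_{j_b}|_b\le\delta T.\tag{11}$$

**Step 3: guessing the output.** Let $\mathcal S'$ be an independent Poisson process of rate $\mu_n$. In the system that produces $\Pi''_j$, let $\Gamma_j$ consist of the points of $\mathcal S_n$ that find the last queue empty and the points of $\mathcal S'$ that find it nonempty.

Exchanging $\mathcal S_n$ and $\mathcal S'$ on a predictable set of times preserves the joint law of the driving Poisson processes. Exchanging them while the last queue is empty does not change the queue trajectory. Hence $\Gamma_j$ is Poisson of rate $\mu_n$ and independent of $\Pi''_j$. The two sets are disjoint, and
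$$\mathcal S_n\subset\Pi''_j\cup\Gamma_j\subset\mathcal S_n\cup\mathcal S'.$$
Let $\mathcal G$ be generated by everything introduced so far.

In each window independently, draw $j$ uniformly from $\{1,\dots,J-1\}$. Form $\Xi$ by keeping each point of $\Pi''_j$ with probability $1-\delta$ and each point of $\Gamma_j$ with probability $\delta$. This gives (i), with $r=(1-\delta)z_j+\delta\mu_n$.

Let $G_T$ be the event that (11) can be met for every input and that $\mathcal S_n\cup\mathcal S'$ has at most $3T$ points in $(0,T]$. On $G_T$, any given output is obtained by drawing its indices $j_b$ and making the less likely choice at no more than $\delta T$ points. This has conditional probability at least
$$J^{-T/L}\,\delta^{\delta T}(1-\delta)^{3T}\ge e^{-(7\delta+\delta\ln(1/\delta))T}.$$
The strict inequality in the choice of $\delta$ lets us round any large $T$ up to a multiple of $L$. This proves (ii). ∎

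### C. Proof of Theorem 3

**Lemma 4.** Let $l,g>0$ and $R>\Psi(l,g)$. There is $c=c(l,g,R)>0$ such that the following holds for all large $T$. Send a random variable $\Theta$ over the channel (2) with feedback, using inputs $x_i$. For each $m$, let $\mathcal L_m$ be a set determined by $V_1,\dots,V_m$ whose measure under the law of $\Theta$ is at most $e^{-RT}$. Then
$$\mathbb P\Big(\exists\,m\le lT:\ \Theta\in\mathcal L_m,\ \sum_{i\le m}x_i\le gT\Big)\le e^{-cT}.$$

*Proof.* Take $q,\alpha,\beta$ from (3) at $P=g/l$, so that $\alpha l+\beta g=\Psi(l,g)$. Choose $R'<R$ and $\eta\in(0,1/2)$ with
$$(\alpha+3\eta)l+(\beta+\eta)g<R'.$$
Put
$$q'(v)=(1-\eta)q(v)+\eta(1+v)^{-2},\qquad \imath=\ln\frac{p(V|x)}{q'(V)}.$$
For input $x$, we have $\mathbb E\imath\le\alpha+\beta x+2\eta$ and $\mathbb Ee^{-\imath}\le1$. Since $p\le1$, we also have $\mathbb Ee^{\imath}\le C(1+x)^2/\eta$.

We claim that some $s\in(0,1)$ satisfies
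$$\ln\mathbb Ee^{s\imath}\le s\big(\alpha+3\eta+(\beta+\eta)x\big)\quad\text{for all }x\ge0.\tag{12}$$
For $x$ above some $x_0$, Jensen's inequality bounds the left side by $s\ln(C(1+x)^2/\eta)\le s\eta x$. For $x\le x_0$, the moments $\mathbb Ee^{|\imath|}$ are bounded. The left side is then at most $s\mathbb E\imath+C's^2$ for $s\le1/2$, and any small enough $s$ will do.

Fix $m\le lT$, and let $\Sigma_m$ be the sum of the first $m$ values of $\imath$. Successive conditioning with (12) and Markov's inequality give
$$\mathbb P\Big(\Sigma_m>R'T,\ \sum_{i\le m}x_i\le gT\Big)\le e^{-s(R'-(\alpha+3\eta)l-(\beta+\eta)g)T}.$$
Next, $e^{\Sigma_m}$ is the likelihood ratio with respect to the law under which the $V_i$ are i.i.d. with density $q'$ and independent of $\Theta$. Hence
$$\mathbb P(\Theta\in\mathcal L_m,\ \Sigma_m\le R'T)\le e^{-(R-R')T}.$$
Summing over $m$ proves the lemma. ∎

Put $R=C_\infty+\nu/2$. By compactness and continuity, there are finitely many pairs $(l,g)$ of positive numbers with $\Psi(l,g)<R$ such that every point in some neighborhood of $\mathcal K$ is dominated coordinatewise by one of them. Let $c$ be the least of their exponents in Lemma 4, and apply Theorem 2 with $\epsilon=c/2$.

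Let $N$ be the number of symbols received by time $T$, and let $\tau=\sum_{i\le N}W_i\le T$. All cross packets that entered before $\tau$ have left by $T$. Their number is $\gamma\tau+o(T)$, uniformly in $\tau\le T$. The slowest server passes at most $\mu T+o(T)$ packets. Together with the budget, if there is one, this shows that with probability tending to one,
$$N\le lT\quad\text{and}\quad\gamma\tau\le gT\tag{13}$$
for one of our pairs.

Fix $M>0$, and let
$$\mathcal L=\{x\in\mathbb R^d:\ |e^{\mathsf AT}x-\hat X_e(T)|\le M\}.$$
Its projection onto the unstable subspace, along the complementary invariant subspace, has volume $O(e^{-aT})$. Since $X(0)$ has bounded density and bounded support, its law gives $\mathcal L$ measure at most $e^{-RT}$ for large $T$.

In the ideal path, condition on $r$ and on the shared randomness. When $N=m$, the set $\mathcal L$ is determined by $V_1,\dots,V_m$. By Lemmas 1 and 4, the event that $X(0)\in\mathcal L$ and (13) holds has probability at most $e^{-cT}$ for each pair.

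By (5) and Lemma 1, the same event in the real path, intersected with $G_T$, has probability at most $e^{-cT/2}$. Since $\mathbb P(G_T)\to1$, we conclude that
$$\mathbb P(|X_e(T)-\hat X_e(T)|\le M)\to0.\qquad∎$$

### D. Proofs of Theorems 4 and 5

Both proofs use the following code. Fix $l>0$, $0<\rho<\rho'$, $\eta\in(0,1)$ and a law for $W$. Put $R=(1-\eta)\rho l$, and assume $a<R$.

**Source coding.** Write $X(0)$ in real Jordan coordinates, rescaled to the unit cube. Interleave their binary expansions into one string. Give each coordinate a positive limiting frequency whose product with $R$ exceeds the real part of its eigenvalue. This is possible because $a<R$.

**Channel coding.** Node $i$ of a string is the pair consisting of $i$ and the first $\lfloor i\rho/\ln2\rfloor$ bits. Label all nodes with independent copies of $W$. The sensor uses the label of node $i$ of its string as $W_i$.

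**Decoding.** At an integer time $T$, put $N=\lfloor lT\rfloor$. A *test* is a list of functions $f_1,\dots,f_N$ with $\mathbb Ee^{f_i(W)}\le1$. A string with labels $W'_i$ *passes* the test if
$$\sum_{i=m+1}^Nf_i(W'_i)\ge\rho'(N-m)\quad\text{for all }0\le m\le(1-\eta)N.$$
The controller computes a family of tests from its observations and selects a string that passes one of them. If there is none, it keeps its previous estimate.

**Lemma 5.** Suppose that the family at time $T$ has $O(e^{\epsilon T})$ tests, where $\epsilon<l\eta(\rho'-\rho)$. Suppose also that, almost surely, the true string passes one of them for all large $T$. Then $X_e(t)-\hat X_e(t)\to0$ almost surely for a suitable estimator.

*Proof.* At most $2e^{\rho(N-m)}$ strings share exactly $m$ nodes with the true one. Their later labels are independent of the observations. For $m\le(1-\eta)N$, Markov's inequality shows that each passes a given test with probability at most $e^{-\rho'(N-m)}$. The union bound over strings, tests and $m$ is summable in $T$.

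By the Borel–Cantelli lemma, the first $RT/\ln2-O(1)$ decoded bits are correct for all large $T$. Let $\hat x_T$ be the resulting estimate of $X(0)$. Each of its coordinates converges at an exponential rate greater than the real part of the corresponding eigenvalue. So $\hat X_e(t)=e^{\mathsf At}\hat x_{\lfloor t\rfloor}$ has vanishing error. ∎

*Proof of Theorem 4.* The hypothesis forces $\gamma>0$. With a budget, let $(l_*,g_*)=(\lambda,\gamma)$. Otherwise let $g_*$ attain the maximum in (4), and put $l_*=\mu-g_*$. Set $P=g_*/l_*$, and give $\gamma W$ the optimal input law of mean $P$, with output density $q$.

The sensor then sends at rate $\gamma/P$, which equals $\lambda$ under a budget. Its symbols form a fraction $1/(1+P)$ of the merged stream. By (8) and the law of large numbers, that stream leaves at rate $\min(\gamma+\gamma/P,\mu)$. In both regimes, symbols are therefore received at rate $l_*$.

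Choose $l<l_*$, $\rho<\rho'<C_{\rm nc}(P)$ and $\eta$ so that $R>C_\infty-\nu$. Almost surely, the first $N$ symbols have arrived by time $T$ for all large $T$.

The information density $\imath=\ln(p(V|x)/q(V))$ has mean $C_{\rm nc}(P)$ and satisfies $\mathbb Ee^{-\imath}\le1$. By Chernoff's bound, there is $c>0$ such that a sum of $j$ independent copies falls below $\rho'j$ with probability at most $e^{-cj}$. Apply Theorem 2 with
$$\epsilon<l\eta\min(c,\rho'-\rho).$$

There are $O(e^{\epsilon T})$ possible profiles $r$ on $(0,T]$. For each of them, the controller computes $V_1,\dots,V_N$ from its actual reception times by (6), and forms the test
$$f_i(w)=\ln\frac{p(V_i|\gamma w)}{q(V_i)}.$$
Let $E_T$ be the event that $N$ symbols have arrived and the true string fails all these tests.

In the ideal path, with the true profile, the variables $f_i(W_i)$ are independent copies of $\imath$ by Lemma 1. Thus (5) gives
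$$\mathbb P(E_T\cap G_T)\le e^{\epsilon T}(N+1)e^{-c\eta N}.$$
This is summable over integers $T$, so Lemma 5 applies. ∎

*Proof of Theorem 5.* Choose $w$ and $\theta$ for which the quotient in (7) exceeds $a$. Let $W=w$ with probability $u=1/(\lambda w)$, and $W=0$ otherwise. The sensor then sends at rate $\lambda$.

Put $D_i=\mathcal T_i-\mathcal T_{i-1}$, and use the single test
$$f_i(w')=\mathbf 1\{D_i\ge\theta\}\,\big(\mathbf 1\{w'>0\}\ln(\lambda\theta)-u\lambda\theta\big).$$
It is a test because $e^{-u\lambda\theta}(1-u+u\lambda\theta)\le1$.

Let $H_i$ be the sum of the $S_j$ over symbol $i$ and the cross packets between symbols $i-1$ and $i$. The pairs $(W_i,H_i)$ are i.i.d., and $D_i\ge H_i$ for $i\ge2$. For those $i$,
$$f_i(W_i)\ge\mathbf 1\{W_i>0,\ H_i\ge\theta\}\ln(\lambda\theta)-u\lambda D_i .$$
Condition 3 gives $\mathcal T_m=m/\lambda+o(m)$. The first $m$ terms on the right therefore sum to
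$$mu\big(\varphi(w,\theta)\ln(\lambda\theta)-1\big)+o(m)\quad\text{almost surely.}$$
So the true string eventually passes for any $l<\lambda$, any $\eta\in(0,1)$ and any $\rho'<u(\varphi(w,\theta)\ln(\lambda\theta)-1)$. Since $\lambda u=1/w$, these parameters and $\rho$ can be chosen with $R>a$. Lemma 5 completes the proof. ∎
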